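# Recovering arbitrarily many sources and sinks in the potential equation with weighted sparsity regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elvetun and Nielsen proved that weighted sparsity regularization recovers sources and sinks whose projections onto the orthogonal complement of the null space have disjoint supports. For the continuous potential equation, this never happens. We replace disjointness by conditions on the positions alone, valid for any number of sources and sinks, in any dimension, on Lipschitz domains and for smooth anisotropic conductivities. Recovery is exact if a) the distance between any two points exceeds a fixed multiple of the smaller of their depths, or b) the basis is scaled by a Carleman weight with parameter $\tau$ and the distances exceed $C\tau^{-1/2}\log\tau$, whatever the depths. Condition a) is sharp up to the constant. For the Laplacian, no weight with a comparable dynamic range can improve b) by more than logarithmic factors. We also treat forward matrices and noisy data.

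**2020 Mathematics Subject Classification:** 35R30, 47A52, 65F22.

**Keywords:** Inverse source problems, anisotropy, sparsity regularization, reproducing kernels, Carleman estimates.

## 1 Introduction

A source term $f$ with zero integral generates a potential $u$ through

$$-\nabla\cdot\sigma\nabla u=f \ \text{ in }\Omega,\qquad \mathbf n\cdot\sigma\nabla u=0\ \text{ on }\partial\Omega,\qquad \int_{\partial\Omega}u=0. \tag{1}$$

Here $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded, connected Lipschitz domain, and the tensor $\sigma$ is symmetric, positive definite and smooth on $\mathbb R^d$. We wish to find $f$ from $u|_{\partial\Omega}$ when $f$ consists of an unknown number of point sources and sinks.

Nonlinear algebraic methods are available for the Laplacian [8]. Standard convex methods, on the other hand, move the sources towards the boundary. For a forward matrix $\mathsf A$, Elvetun and Nielsen [9] therefore solve

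$$\min_{\mathbf x}\|\mathsf W\mathbf x\|_1\quad\text{subject to}\quad \mathsf A\mathbf x=\mathsf A\mathbf x^*,\qquad \mathsf W=\operatorname{diag}(\|\mathsf P\mathbf e_i\|_2),\quad \mathsf P=\mathsf A^\dagger\mathsf A. \tag{2}$$

Their main recovery result [9, Theorem 4.2] states that $\mathbf x^*$ is the only solution if no two columns of $\mathsf A$ are parallel and the vectors $\mathsf P\mathbf e_j$, $j\in\operatorname{supp}\mathbf x^*$, have disjoint supports. They leave almost disjoint projections as an open problem.

Elvetun, Nielsen and Sudheer [10] extend this theorem to weights $\|\mathsf{BA}\mathbf e_i\|_2$, still assuming disjointness. They also treat sources of one sign with almost parallel images, and they ask how $\mathsf B$ should be designed. A related weight recovers a single source in the Helmholtz equation [14]. The general theories in [3, 15] cover several sources, but take the decay and non-degeneracy of the correlations as hypotheses.

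We prove recovery from geometric assumptions only. Let $\rho(x)=\operatorname{dist}(x,\partial\Omega)$, and let $a_1,\dots,a_s$ be the true positions. Theorem 4.4 shows that the continuous version of (2) succeeds when

$$|a_j-a_l|\ge C_0\min\{\rho(a_j),\rho(a_l)\},\qquad j\ne l,$$

where $C_0$ depends only on $\Omega$ and $\sigma$. This allows just one deep source. The theorem removes that restriction as well: after a scaling of the basis by $e^{-\tau\varphi}$, with $\varphi$ fixed in advance, the same method succeeds when $|a_j-a_l|\ge C_0\tau^{-1/2}\log\tau$.

Section 4.1 contains these results, a criterion for almost disjoint projections which includes [9, Theorem 4.2], and a version for forward matrices. Section 4.2 concerns noise, and section 5 concerns sharpness. Throughout, the state equation is solved exactly. We do not analyze finite element errors.

## 2 Motivation

The continuous counterpart of $\mathsf P\mathbf e_j$ is the reproducing kernel $k_a$ of the space of square integrable solutions of $\nabla\cdot\sigma\nabla v=0$. By unique continuation, $k_a$ does not vanish on any open subset of $\Omega$. Two such functions therefore never have disjoint supports.

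It is not enough to treat the overlaps as a small perturbation. In the upper half-plane with $\sigma=1$, the normalized kernels at $z,z'\in\mathbb C$ have the inner product

$$-4\operatorname{Im}z\,\operatorname{Im}z'\,\operatorname{Re}\big[(z-\bar z')^{-2}\big],$$

see [2, Chapter 8]. Place one source at $i$. Add rows of sources with $|\operatorname{Re}z'|\le1/2$, at the depths $y=(2C_0)^{-n}$ and with spacing $C_0y$. This configuration is separated in the above sense. Each row nevertheless contributes at least a constant times $1/C_0$ to the sum of the correlations with the first source, so this sum is unbounded. We will therefore build the dual certificate from functions that decay faster than the projections.

## 3 Forward operator and discretization

We write $L=\nabla\cdot\sigma\nabla$ and fix a ball $B\supset\overline\Omega$. Unless otherwise stated, $C$ and $c$ are positive constants depending only on $\Omega$ and $\sigma$. Put

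$$\varphi(x)=e^{\lambda x_1},\qquad L_\tau=e^{-\tau\varphi}Le^{\tau\varphi}.$$

Hörmander's Carleman estimate [12, Chapter VIII] states that, for every sufficiently large $\lambda$, there are $C$ and $\tau_0\ge 2$ such that

$$\tau^{3/2}\|v\|+\tau^{1/2}\|\nabla v\|+\tau^{-1/2}\|\nabla^2v\|\le C\|L_{-\tau}v\|,\qquad v\in H_0^2(B),\ \tau\ge\tau_0. \tag{3}$$

The norms are $L^2$-norms, and the third term follows from the first two by elliptic regularity. We fix such a $\lambda$, also large enough for step 1 of appendix A.

For $f\in L^2(\Omega)$, let $u$ solve (1) with right-hand side $f-|\Omega|^{-1}\int f$. For $\tau\ge0$, define

$$A_0f=\Big(u|_{\partial\Omega},\int_\Omega f\Big)\in L^2(\partial\Omega)\times\mathbb R,\qquad A=A_0e^{-\tau\varphi}.$$

The second component is not included in [9]. It requires no measurement, since it vanishes for physical sources. Without it, a source at the center of a homogeneous ball would be invisible.

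The adjoint is $A^*(g,b)=e^{-\tau\varphi}(h_g+b)$. Here $Lh_g=0$, $\int_\Omega h_g=0$, and the conormal derivative of $h_g$ is $g$ minus its mean. By [13],

$$g\mapsto h_g\ \text{ is bounded from }L^{d+1}(\partial\Omega)\text{ to }C(\overline\Omega). \tag{4}$$

If $A_0f=0$, then the zero extension of $u$ solves $-Lu=f1_\Omega$ in $\mathbb R^d$, so $u\in H^2_0(\Omega)$. The converse is clear. Hence

$$\mathcal N(A)=L_{-\tau}H_0^2(\Omega),\qquad H:=\mathcal N(A)^\perp=\{v\in L^2(\Omega):L_\tau v=0\}.$$

Let $P$ be the orthogonal projection onto $H$. The range of $A^*$ is dense in $H$, and by (4) so are the bounded elements of $H$.

Set

$$r(x)=\min\Big\{\rho(x),\frac1{1+\tau}\Big\},\qquad B_x=B\big(x,r(x)/2\big),\qquad t(a,x)=\min\Big\{1,\frac{|x-a|}{r(a)}\Big\}.$$

When $B_x$ is rescaled to unit size, $r(x)^2L_\tau$ has uniformly smooth coefficients. Interior estimates thus give

$$r(x)^{|\alpha|+d/2}|\partial^\alpha v(z)|\le C_\alpha\|v\|_{L^2(B_x)},\qquad v\in H,\ |z-x|\le r(x)/4, \tag{5}$$

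and, for any smooth $v$,

$$r(x)^{d/2}|v(x)|\le C\|v\|_{L^2(B_x)}+Cr(x)^{2+d/2}\sup_{B_x}|L_\tau v|. \tag{6}$$

By (5) there is $k_x\in H$, depending smoothly on $x$, with $v(x)=(v,k_x)$ for all $v\in H$. It plays the role of $P\delta_x$. As in (2), we define

$$w(x)=\|k_x\|,\qquad p_x=k_x/w(x).$$

We have $0<w\le Cr^{-d/2}$, by (5) and because $e^{-\tau\varphi}\in H$.

For a real Radon measure $\mu$ on $\Omega$ with $\|\mu\|_w:=\int w\,d|\mu|<\infty$, put $P\mu=\int k_x\,d\mu(x)$ and $A\mu=AP\mu$. Then $(A\mu,y)=\int A^*y\,d\mu$, which is the usual definition of the data generated by the source $e^{-\tau\varphi}\mu$. Moreover, $A\mu=0$ if and only if $P\mu=0$.

In terms of the physical source, the weight is $e^{\tau\varphi(x)}w(x)=\|A^\dagger A_0\delta_x\|$. The scaling is thus a particular choice of the operator $\mathsf B$ in [10].

To discretize, take $g_1,g_2,\dots$ with dense span in $C(\partial\Omega)$, and put

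$$v_0=e^{-\tau\varphi},\qquad v_l=e^{-\tau\varphi}h_{g_l},\qquad H_m=\operatorname{span}\{v_0,\dots,v_m\}.$$

Partition $\Omega$ into cells $\Omega_1,\dots,\Omega_n$ of positive volume, with nodes $z_i\in\Omega_i$. The forward matrix is

$$\mathsf A_{li}=|\Omega_i|^{1/2}v_l(z_i),\qquad 0\le l\le m,\quad 1\le i\le n. \tag{7}$$

It maps the coefficients of $f=\sum_i x_i|\Omega_i|^{1/2}e^{-\tau\varphi(z_i)}\delta_{z_i}$ to $\int f$ and the moments $\int_{\partial\Omega}ug_l$. For $n\gg m$ it has a large null space.

## 4 Analysis

### 4.1 Basis pursuit

Let $\mu^*=\sum_{j=1}^s\gamma_j\delta_{a_j}$, with distinct points $a_j$ and real $\gamma_j\neq0$. We study

$$\min_\mu\|\mu\|_w\quad\text{subject to}\quad A\mu=A\mu^*. \tag{8}$$

Our first theorem also applies to (2), for any matrix without zero columns. In that case the points are indices, $H=\mathcal N(\mathsf A)^\perp$ and $p_i=\mathsf P\mathbf e_i/\|\mathsf P\mathbf e_i\|_2$. The argument builds on cumulative coherence [18] and on the interpolating certificates of [5].

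**Theorem 4.1 (Almost disjoint projections).** *For each $j$, let $V_j\subset H$ be a finite-dimensional subspace containing $p_{a_j}$, with orthogonal projection $Q_j$. Let $T_j:V_j\to H$ be linear, with $Q_jT_j=I$. Assume that*

$$\beta:=\max_j\sum_{l\ne j}\|Q_jT_l\|<1,$$

*and that for every $x\notin\{a_1,\dots,a_s\}$ there is a $j$ with*

$$E_j(x):=\sum_{l=1}^s\|T_l^*(I-Q_j)p_x\|<(1-\beta)\big(1-|(p_x,p_{a_j})|\big). \tag{9}$$

*Then $\mu^*$ is the unique solution of (8).*

*Proof.* By a Neumann series in the norm $\max_j\|\mathbf c_j\|$, the system

$$\mathbf c_j+\sum_{l\ne j}Q_jT_l\mathbf c_l=\operatorname{sgn}(\gamma_j)p_{a_j},\qquad \mathbf c_j\in V_j,$$

has a solution with $\|\mathbf c_j\|\le(1-\beta)^{-1}$. Put $\mathbf c=\sum_lT_l\mathbf c_l$ and $q(x)=(\mathbf c,p_x)$. Then $Q_j\mathbf c=\operatorname{sgn}(\gamma_j)p_{a_j}$, so $q(a_j)=\operatorname{sgn}\gamma_j$. Splitting $p_x=Q_jp_x+(I-Q_j)p_x$ gives

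$$|q(x)|\le|(p_x,p_{a_j})|+\frac{E_j(x)}{1-\beta}. \tag{10}$$

Thus $|q|<1$ away from the points $a_j$. If $A\mu=A\mu^*$, then

$$\|\mu^*\|_w=(\mathbf c,P\mu^*)=(\mathbf c,P\mu)=\int qw\,d\mu\le\|\mu\|_w,$$

and equality forces $\mu$ to be concentrated on these points.

The system is solvable for every right-hand side, so $v\mapsto(Q_jv)_j$ maps $H$ onto $\prod_jV_j$. In particular the $p_{a_j}$ are linearly independent, and equality implies $\mu=\mu^*$. ∎

To obtain [9, Theorem 4.2], take $V_j=\operatorname{span}\{p_{a_j}\}$ and let $T_j$ be the inclusion. Disjointness gives $\beta=0$. Since $(\mathsf P\mathbf e_i,\mathsf P\mathbf e_a)=[\mathsf P\mathbf e_a]_i$, each $p_i$ is orthogonal to all but at most one of the $p_{a_j}$. For that $j$, or any $j$ if there is none, the left-hand side of (9) is zero. The right-hand side is positive because no two columns are parallel.

For the potential equation we use

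$$V(a)=\operatorname{span}\{\partial^\alpha p_a:|\alpha|\le1\},$$

where the derivatives are taken with respect to $a$, and we let $Q_a$ be the orthogonal projection onto $V(a)$. The next two lemmas are proved in the appendices.

**Lemma 4.2 (The projections are uniformly non-parallel).** *There is $C_1=C_1(\Omega,\sigma)$ such that, with $K=(2+\tau)^{C_1}$, the following hold for all $\tau\ge0$ and $a,x\in\Omega$:*

$$w(x)\ge K^{-1}r(x)^{-d/2}, \tag{11}$$

$$r(x)^{|\alpha|}|(v,\partial^\alpha p_x)|\le K\|v\|_{L^2(B_x)},\qquad v\in H,\ |\alpha|\le2, \tag{12}$$

$$\min_\pm\|p_x\pm p_a\|\ge K^{-1}t(a,x). \tag{13}$$

Letting $x\to a$ in (13) gives $r(a)\|\partial_ep_a\|\ge K^{-1}$ for unit vectors $e$. Also, $\partial_ep_a\perp p_a$. Every unit vector $v\in V(a)$ can therefore be written as

$$v=\sum_{|\alpha|\le1}b_\alpha r(a)^{|\alpha|}\partial^\alpha p_a,\qquad |b_\alpha|\le K. \tag{14}$$

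Together with (12), this gives

$$|(g,v)|\le CK^2\|g\|_{L^2(B_a)},\qquad g\in H. \tag{15}$$

**Lemma 4.3 (Localization).**

*(a) Let $\tau=0$. For each $\eta\in(0,1)$ there is $R$ such that every $a\in\Omega$ admits a linear map $T_a:V(a)\to H$ with $Q_aT_a=I$ and, for unit vectors $v\in V(a)$ and $z\in\Omega$,*

$$\|T_av-v\|\le\eta,\qquad |(T_av)(z)|\le\frac{R\,\rho(a)^{3d/2}}{(\rho(a)+|z-a|)^{2d}}.$$

*(b) Let $\tau\ge\tau_0$. Every unit vector $v\in V(a)$ satisfies $\|v\|_{L^2(B_x)}\le CK^2e^{-c\sqrt\tau|x-a|}$ for all $x\in\Omega$.*

We can now prove the main result. Separation as in (i) below is familiar from interpolation by harmonic Bergman functions, see, e.g., [16]. A certificate must in addition obey the bound $|q|\le1$, with no loss of constants.

**Theorem 4.4 (Any number of separated sources and sinks).** *There is $C_0=C_0(\Omega,\sigma)$ such that $\mu^*$ is the unique solution of (8), for any $s$ and any amplitudes, in each of the following cases:*

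*(i) $\tau=0$ and $|a_j-a_l|\ge C_0\min\{\rho(a_j),\rho(a_l)\}$ for all $j\ne l$.*

*(ii) $\tau\ge C_0$ and $|a_j-a_l|\ge C_0\tau^{-1/2}\log\tau$ for all $j\ne l$.*

*Proof.* We first bound the overlaps and then verify (9). In the two cases, respectively, put

$$D(x,y)=\log\Big(1+\frac{|x-y|}{\min\{\rho(x),\rho(y)\}}\Big),\qquad D(x,y)=\sqrt\tau\,|x-y|.$$

Both are metrics. The first is the classical distance ratio metric, whose triangle inequality follows from $\rho(y)\le\rho(x)+|x-y|$.

Let $\Delta=\min_{j\ne l}D(a_j,a_l)$. Let $X_j$ consist of those $x\in\Omega$ for which $a_j$ is a $D$-nearest source. On $X_j$ we have $D(\cdot,a_l)\ge\Delta/2$ for $l\ne j$. Since $D(\cdot,a)\le1$ on $B_a$, a large $C_0$ makes the balls $B_{a_j}$ disjoint and ensures that $B_{a_j}\subset X_j$.

Set $V_j=V(a_j)$ and $\eta=c_1K^{-4}$, where the small constant $c_1$ is chosen below. In case (i), take $T_j=T_{a_j}$ from Lemma 4.3(a). In case (ii), let $T_j$ be the inclusion. We claim that, for large $C_0$,

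$$\sum_{l\ne j}r(x)^{|\alpha|}\|T_l^*\partial^\alpha p_x\|\le\eta,\qquad x\in X_j,\ |\alpha|\le2. \tag{16}$$

In case (ii), a volume count gives $s\le C\tau^{d/2}$. By (12) and Lemma 4.3(b), the sum is at most $C\tau^{d/2}K^3e^{-c\Delta/2}$. Since $\Delta\ge C_0\log\tau$ and $K=(2+\tau)^{C_1}$, the claim follows.

In case (i), $K$, $\eta$ and $R$ are constants. Write $\rho_l=\rho(a_l)$ and $M_l=\rho_l+|x-a_l|$. Then

$$M_l\ge\max\{\rho(x),\rho_l\},\qquad \rho(x)\rho_lM_l^{-2}\le e^{-D(x,a_l)}\le e^{-\Delta/2}.$$

For $z\in B_x$ we have $\rho_l+|z-a_l|\ge M_l/2$. By (12) and Lemma 4.3(a), the $l$-th term in (16) is therefore at most

$$CR\,\frac{\rho(x)^{d/2}\rho_l^{3d/2}}{M_l^{2d}}\le CRe^{-\Delta/4}\,\frac{\rho(x)^{1/2}\rho_l^d}{M_l^{d+1/2}}.$$

The balls $B(a_l,\rho_l/2)$ are disjoint, since $D(\cdot,a_l)\le\log 2$ on the $l$-th one. On that ball, $\rho(x)+|z-x|\le2M_l$. The sum is thus at most

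$$CRe^{-\Delta/4}\int_{\mathbb R^d}\frac{\rho(x)^{1/2}\,dz}{(\rho(x)+|z-x|)^{d+1/2}}\le CRe^{-\Delta/4}.$$

This bound does not involve $s$. As $\Delta\ge\log(1+C_0)$, (16) holds for large $C_0$.

From (14) and (16) at $x=a_j$ we get $\beta\le(d+1)K\eta$. Now let $x\in X_j$ and $t=t(a_j,x)$. We claim that

$$\|(I-Q_j)p_x\|\le CKt^2,\qquad \sum_{l\ne j}\|T_l^*(I-Q_j)p_x\|\le C(\eta+\beta K)t^2. \tag{17}$$

For $t\ge1/2$, the left-hand sides are at most $1$ and $\eta+\beta$. For $t<1/2$, we use that $I-Q_j$ annihilates the first-order Taylor polynomial of $p$ at $a_j$:

$$(I-Q_j)p_x=\int_0^1(1-\theta)(I-Q_j)\nabla^2p_{a_j+\theta(x-a_j)}[x-a_j,x-a_j]\,d\theta.$$

The segment lies in $B_{a_j}\subset X_j$, where $r\ge r(a_j)/2$. Hence (12) and (16) give (17).

The term $l=j$ in $E_j(x)$ is at most $\eta\|(I-Q_j)p_x\|$. Consequently $E_j(x)\le CK^2\eta t^2$, whereas (13) gives

$$1-|(p_x,p_{a_j})|=\tfrac12\min_\pm\|p_x\pm p_{a_j}\|^2\ge\frac{t^2}{2K^2}.$$

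For $c_1$ small, depending only on $d$, we obtain

$$\beta\le\tfrac12,\qquad E_j(x)\le\tfrac14\big(1-|(p_x,p_{a_j})|\big),$$

and Theorem 4.1 applies. ∎

**Corollary 4.4.1 (Shallow sources plus one more, and arbitrary configurations).** *Let $\varepsilon>0$, and consider configurations with mutual distances at least $\varepsilon$. With $\tau=0$, such a configuration is recovered if all but one of its points lie within $\varepsilon/C_0$ of $\partial\Omega$. With one sufficiently large $\tau=\tau(\varepsilon,\Omega,\sigma)$, all of them are recovered.*

*Proof.* Apply (i) and (ii), respectively. ∎

**Remark 4.5.** The certificate in the proof has $\|\mathbf c\|\le4s$. By (10), it satisfies $|q(x)|\le1-t(a_j,x)^2/(4K^2)$ on $X_j$.

Let $H'$ be a dense subspace of $H$. Since there are only finitely many linear constraints, $\mathbf c$ can be approximated by $\mathbf c'\in H'$ with $Q_j\mathbf c'=Q_j\mathbf c$ for all $j$. By (17),

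$$|(\mathbf c'-\mathbf c,p_x)|\le CK\|\mathbf c'-\mathbf c\|\,t(a_j,x)^2 .$$

Thus, with $t_*(x)=\min_jt(a_j,x)$, every dense subspace contains a certificate for which

$$\|\mathbf c\|\le5s,\qquad q(a_j)=\operatorname{sgn}\gamma_j,\qquad \nabla q(a_j)=0,\qquad |q|\le1-\frac{t_*^2}{8K^2}. \tag{18}$$

We next return to (2). We will use the Dirichlet Green function $G$ of $-L$ in $B$ and two of its classical properties on compact subsets of $B$. Near the diagonal, $G(z,y)$ is comparable to $|z-y|^{2-d}$, or to $\log(1/|z-y|)$ if $d=2$. Furthermore,

$$|\partial_y^\alpha G(z,y)|\le C_\alpha|z-y|^{2-d-|\alpha|},\qquad|\alpha|\ge1. \tag{19}$$

**Theorem 4.6 (Forward matrices).** *Fix a compact set $X\subset\Omega$, and fix $\tau=0$ or $\tau\ge C_0$. There are $m_0$ and numbers $h_m>0$ with the following property. Let $\mathsf A$ be given by (7), with $m\ge m_0$ and cell diameters at most $h_m$. If the nodes $z_i$, $i\in\operatorname{supp}\mathbf x^*$, lie in $X$ and satisfy (i) or (ii), respectively, then $\mathbf x^*$ is the unique solution of (2).*

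*Proof.* The functions $w_m(x)=\max\{|v(x)|:v\in H_m,\ \|v\|=1\}$ are continuous on $\overline\Omega$ and increase with $m$. We first show that $w_m(x_0)\to\infty$ for each $x_0\in\partial\Omega$.

Otherwise there is $f\in L^2(\Omega)$ with $h(x_0)=\int fh$ for all $h\in e^{\tau\varphi}\bigcup_mH_m$. By (4), this identity extends to solutions of $Lh=0$ in a neighborhood of $\overline\Omega$. Hence

$$G(x_0,y)=\int_\Omega G(z,y)f(z)\,dz,\qquad y\in B\setminus\overline\Omega.$$

The right-hand side belongs to $H^2(B)$. It is therefore bounded if $d=2$, and in $L^{2d/(d-2)}$ if $d\ge3$. The left-hand side violates this on an exterior cone with vertex $x_0$. So $w_m(x_0)\to\infty$. By compactness, for each $R$ there is a fixed neighborhood of $\partial\Omega$ on which $w_m>R$ for all large $m$.

Define $J:H_m\to\mathbb R^n$ by $(Jv)_i=|\Omega_i|^{1/2}v(z_i)$. Its range is the row space of $\mathsf A$. Since $\|Jv\|_2^2$ is a Riemann sum, we can choose $h_m$ so that $\Gamma=J^*J$ satisfies $\|\Gamma-I\|\le1/(2m)$. Then $U=J\Gamma^{-1/2}$ is an isometry and $\mathsf P=UU^*$. With $P_m$ the orthogonal projection onto $H_m$, it follows that

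$$\frac{\mathsf P\mathbf e_i}{\|\mathsf P\mathbf e_i\|_2}=Up^m_{z_i},\qquad p_x^m:=\frac{\Gamma^{-1/2}P_mk_x}{\|\Gamma^{-1/2}P_mk_x\|}.$$

As $m\to\infty$, $P_m\to I$ strongly on $H$, so $p^m\to p$ in $C^2_{\rm loc}(\Omega;H)$. Also, $p_x^m-P_mk_x/w_m(x)\to0$ uniformly in $\Omega$.

Suppose that the assertion fails along a sequence $m\to\infty$. Passing to a subsequence, we may assume that $s$ and the signs are fixed, and that the positions $a_j^m$ converge to points $a_j\in X$. These points satisfy the same separation condition.

By Remark 4.5, the limit configuration has a certificate $\mathbf c$ in some $H_{m_1}$. The map $v\mapsto\big((v,\partial^\alpha p_{a_j})\big)_{j,|\alpha|\le1}$ is surjective on $H$, by (13) and the proof of Theorem 4.1. After enlarging $m_1$, it is surjective on $H_{m_1}$. The corresponding maps for $p^m$ and $a_j^m$ converge to it, so they are surjective for large $m$. Hence there are $\mathbf c^m\to\mathbf c$ in $H_{m_1}$ such that $q_m(x)=(\mathbf c^m,p_x^m)$ equals the prescribed sign and has zero gradient at each $a_j^m$.

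Outside a fixed compact subset of $\Omega$, and for large $m$,

$$|q_m|\le\frac{\sup|\mathbf c|}{w_m}+o(1)<1.$$

On compact subsets, $q_m\to q$ in $C^2$. By (18), the Hessian of $q(a_j)q$ is negative definite at $a_j$, and $|q|<1$ away from the $a_j$. Thus $|q_m|<1$ away from the $a_j^m$ for large $m$.

So $U\mathbf c^m$ is a certificate for (2), and the active columns are independent by surjectivity. The end of the proof of Theorem 4.1 gives unique recovery, which is a contradiction. ∎

### 4.2 Regularized problems

We consider both the projected fidelity term used in [9], $F=P$, and the standard one, $F=A$:

$$\min_\mu\Big\{\tfrac12\|F\mu-b\|^2+\alpha\|\mu\|_w\Big\}. \tag{20}$$

The following proof combines (18) with the Bregman distance argument of [4].

**Theorem 4.7 (Positions and amplitudes from noisy data).** *Assume (i) or (ii), and let $\|b-F\mu^*\|\le\delta$ and $\alpha=\delta>0$. Then (20) has a solution, and every solution $\mu$ satisfies*

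$$\int t_*^2w\,d|\mu|+\max_j\Big|\int_{B_{a_j}}w\,d\mu-w(a_j)\gamma_j\Big|\le C_F\,\delta.$$

*One can take $C_P=Cs^3K^3$. The constant $C_A$ depends on $\Omega$, $\sigma$, $\tau$ and the positions, but not on the amplitudes.*

*Proof.* Put $\nu=w\mu$ and $\nu^*=w\mu^*$. By (12), the function $x\mapsto(v,p_x)$ tends to zero at $\partial\Omega$ for each $v\in H$. The map $\nu\mapsto F\mu$ is therefore weak\*-to-weak continuous, and a minimizer exists.

The range of $F^*$ is dense in $H$, so we can take $\mathbf c=F^*y$ in (18). Let

$$\mathcal D=\|\mu\|_w-\int q\,d\nu\ge\frac1{8K^2}\int t_*^2\,d|\nu|,\qquad e=\|F\mu-b\|.$$

We have $\|\mu\|_w-\|\mu^*\|_w=\mathcal D+(y,F(\mu-\mu^*))$. Comparison with $\mu^*$ in (20) thus gives

$$\tfrac12(e-\delta\|y\|)^2+\delta\mathcal D\le\tfrac12\delta^2(1+\|y\|)^2.$$

This bounds the first term. It also shows that $\|F(\mu-\mu^*)\|\le2\delta(1+\|y\|)$.

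Let $q_j(x)=(F^*y_j,p_x)$ be the average of two certificates (18) whose signs are positive at $a_j$ and opposite at all other sources. Then $|q_j|\le1$, $q_j(a_l)=\delta_{jl}$ and $\nabla q_j(a_l)=0$. Taylor's formula and (12) give $|q_j-1_{B_{a_j}}|\le CsKt_*^2$. Therefore

$$|(\nu-\nu^*)(B_{a_j})|\le\|y_j\|\,\|F(\mu-\mu^*)\|+CsK\int t_*^2\,d|\nu|.$$

For $F=P$ we can take $\|y\|,\|y_j\|\le5s$. ∎

## 5 Examples: sharpness of the separation conditions

### 5.1 Example 1: A source close to a sink

Let $\tau=0$ and $\mu^*=\delta_a-\delta_{a'}$, with $0<t=t(a,a')\le1/4$. By (5),

$$|v(a)-v(a')|\le Ct\,r(a)^{-d/2}\|v\|_{L^2(B_a)},\qquad v\in H.$$

The Hahn–Banach theorem gives $f\in L^2(B_a)$ with $Pf=P\mu^*$ and $\|f\|_{L^1}\le Ct$. Hence $\|f\|_w\le Ct\,r(a)^{-d/2}$, which by (11) is less than $w(a)$ for small $t$. Since $r\ge c\rho$, the measure $\mu^*$ does not solve (8) when $|a-a'|\le c\rho(a)$. Only the constant in (i) can therefore be improved.

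### 5.2 Example 2: Sources and sinks on a line

On a fixed interior ball, the physical weight $e^{\tau\varphi}w$ varies by a factor of at most $e^{C\tau}$ for large $\tau$. We now show that no weight with this range can improve the exponent $1/2$ in (ii).

**Theorem 5.1 (A resolution limit for all weights).** *Let $\sigma=1$, let $B'$ be an open ball with closure in $\Omega$, and let $\omega:B'\to[1,e^\Lambda]$ be Borel, with $\Lambda\ge2$. Assume that every finite sum $f^*$ of point masses in $B'$, with zero total mass and mutual distances at least $\varepsilon$, minimizes $\int\omega\,d|f|$ among the compactly supported measures in $B'$ with $A_0f=A_0f^*$. Then*

$$\varepsilon\ge c\,(\Lambda\log\Lambda)^{-1/2},$$

*where $c>0$ depends only on $d$ and the radius of $B'$.*

*Proof.* We may take $B'=B(0,3)$. We may also assume that $\Lambda$ is large, since the hypothesis persists when $\Lambda$ increases.

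For each admissible $f^*$, the Hahn–Banach theorem gives a functional of norm one, with respect to $\int\omega\,d|f|$, which vanishes on the null space of $A_0$ and attains its norm at $f^*$. On integrable densities it is represented by a bounded function $h$. This function is harmonic, because Laplacians of test functions generate zero data. A point mass generates the same data as the uniform distribution on a small concentric ball, so the value of the functional at $\delta_y$ is $h(y)$. Thus $|h|\le\omega$ everywhere, and $h=\pm\omega$ at the sources, with their signs.

Choose $x\neq0$ at which $\log\omega(y)-16\Lambda\log^2|y|$ is within $\log2$ of its supremum. Comparison with $|y|=1$ gives $|\log|x||\le1/2$. Moreover,

$$\omega(y)\le2\omega(x)\exp\big(16\Lambda(\log^2|y|-\log^2|x|)\big). \tag{21}$$

Put $e=x/|x|$ and $\ell=(\log\Lambda/\Lambda)^{1/2}$. We may assume that $N=\lfloor\ell/(2\varepsilon)\rfloor\ge1$, as the conclusion holds otherwise.

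Consider the points $x+j\varepsilon e$, $|j|\le N$, with the two sign patterns that equal $+1$ at $j=0$ and $\pm\operatorname{sgn}j$ elsewhere. Both can be realized with zero total mass. Averaging the two resulting functions gives a harmonic $h$ with $|h|\le\omega$ and $h(x)=\omega(x)$, which vanishes at the other $2N$ points.

Expand $h=\sum h_n$ in homogeneous harmonic polynomials and put $g(\zeta)=\sum h_n(e)\zeta^n$ for complex $|\zeta|<3$. The standard bound for zonal harmonics [2, Chapter 5] gives

$$|h_n(e)|R^n\le C(n+1)^d\sup_{|y|=R}|h(y)|.$$

Take $R=|\zeta|e^{1/\Lambda}$ and use (21). On the circle $|\zeta-|x||=\ell$ this yields

$$\log\frac{|g(\zeta)|}{g(|x|)}\le C\log\Lambda+16\Lambda(\log^2|\zeta|-\log^2|x|).$$

The mean of $\log|\zeta|$ on this circle is $\log|x|$. The mean of the last bracket therefore equals that of $(\log|\zeta|-\log|x|)^2$, which is at most $C\ell^2$. As $g$ has $2N$ zeros within distance $\ell/2$ of $|x|$, Jensen's formula gives $2N\log2\le C\log\Lambda$. Finally, $N\ge\ell/(4\varepsilon)$. ∎

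The gap of order $(\log\tau)^{3/2}$ between this bound and (ii) remains open. So does the choice of $\tau$ for a given noise level: the scaling has an exponential range, and we have no useful bound for $C_A$.

## Appendix A. Proof of Lemma 4.2

Let $\tau$ be large. If $v$ is complex valued, with real and imaginary parts in $H$, then

$$|v(a)|\le w(a)\|v\|,\qquad \frac{|v(a)|}{w(a)}-\frac{|v(x)|}{w(x)}\le\|v\|\min_\pm\|p_x\pm p_a\|. \tag{22}$$

We construct solutions that are large at $a$ and small at $x$. Step 1 uses Hörmander's complex-phase construction [12, Chapter VI], corrected in the manner of peak sections [17]. Step 2 uses exterior singularities, an idea familiar from [1].

**Step 1: Gaussian beams.** *Fix $N$. For large $\tau$ and all $a,x\in\Omega$, we have $w(a)\ge c$, and there is a solution $v$ with*

$$\|v\|\le C,\qquad|v(a)|\ge c|x-a|-C\tau^{-N},\qquad|v(x)|\le C\tau^{-N}. \tag{23}$$

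The constants may depend on $N$, which will be chosen in terms of $d$.

Choose a real vector $\xi$ with $\sigma(a)\xi\cdot e_1=0$ and $\sigma(a)\xi\cdot\xi=\sigma_{11}(a)$. Put $\zeta=e_1+i\xi$ and $Z=\sigma(a)\zeta$. Then $Z\cdot\zeta=0$, $Z_1=\sigma_{11}(a)>0$ and $|\operatorname{Im}Z|\ge c$.

Write $y=z-a=(y_1,y')$. Since $Z_1\ne0$, the problem

$$\sigma\nabla\Theta\cdot\nabla\Theta=0,\qquad\Theta|_{y_1=0}=i\xi'\cdot y'-|y'|^2,\qquad\nabla\Theta(a)=\zeta$$

is non-characteristic and has a formal power series solution. Each coefficient is bounded uniformly in $a$ and does not involve $\lambda$. Any truncation of degree at least two satisfies

$$\operatorname{Re}\Theta\le y_1+C_\sigma y_1^2-\tfrac12|y|^2+O(|y|^3),$$

where $C_\sigma$ depends on neither $\lambda$ nor the degree. For $|y|\le1/\lambda$ we have

$$\varphi(z)-\varphi(a)\ge\partial_1\varphi(a)\big(y_1+\lambda y_1^2/4\big).$$

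We require $\lambda\ge4C_\sigma$. Then $\Phi=\varphi(a)+\partial_1\varphi(a)\Theta$ satisfies $\operatorname{Re}\Phi-\varphi\le-c|y|^2$ on a ball $|y|\le r_0$ of fixed radius.

For a large integer $N'$, solve the transport equations

$$2\sigma\nabla\Phi\cdot\nabla b_n+(L\Phi)b_n=-Lb_{n-1},\qquad b_{-1}=0,\quad 0\le n\le N',$$

in formal power series. On $y_1=0$, prescribe $b_n=0$ for $n\ge1$, and let $b_0$ be one of $1,y_2,\dots,y_d$. Truncate all series so that the eikonal and transport equations hold up to $O(|y|^{N'})$. Denote the resulting sums $\sum_n\tau^{-n}b_n$ by $b^1,\dots,b^d$. Then $b^1(a)=1$ and

$$b^j(z)=y_j-\frac{Z_j}{Z_1}y_1+O(|y|^2+|y|/\tau),\qquad j\ge2.$$

The imaginary parts of these linear forms control $y_1$, and their real parts then control $y'$. After decreasing $r_0$, we thus have $\max_{j\ge2}|b^j(z)|\ge c|y|$ for $|y|\le r_0$.

Let $\chi$ be a cutoff supported in $|y|<r_0$ and equal to one for $|y|\le r_0/2$. Put $\tilde v^j=\chi e^{\tau(\Phi-\varphi)}b^j$. Then

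$$|L_\tau\tilde v^j|\le C(\tau^2|y|^{N'}+\tau^{-N'})e^{-c\tau|y|^2}\le C\tau^{2-N'/2}.$$

By (3) and duality, there is $g^j$ with $L_\tau g^j=L_\tau\tilde v^j$ in $B$ and $\|g^j\|_{L^2(B)}\le C\tau^{2-N'/2}$. Estimate (6), applied in $B$, gives $\sup_\Omega|g^j|\le C\tau^{-N}$ when $N'\ge2N+d+4$.

The functions $v^j=\tilde v^j-g^j$ are bounded solutions, and $v^1$ shows that $w(a)\ge c$. If $|x-a|\ge r_0$, then $v=v^1$ satisfies (23). Otherwise choose $j\ge2$ with $|b^j(x)|\ge c|x-a|$, and take $v=b^1(x)v^j-b^j(x)v^1$.

**Step 2: Points close to the boundary.** *If $\rho_a:=\rho(a)\le\tau^{-2}$, then for every $x\in\Omega$ there is a solution $v$ with $\|v\|\le C$ and*

$$r(a)^{d/2}|v(a)|\ge c\,t(a,x)-C\tau^{3/2}\rho_a,\qquad r(x)^{d/2}|v(x)|\le C\tau^{3/2}\rho_a. \tag{24}$$

Here $r(a)=\rho_a$. Since $\Omega$ is Lipschitz, there is $y$ with $|y-a|\le2\rho_a$ and $\operatorname{dist}(y,\Omega)\ge c\rho_a$. Put

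$$Y_z=\sigma(y)^{-1/2}(z-y)/\rho_a,\qquad Y_z^*=Y_z/|Y_z|^2.$$

Let $\zeta=e+ie'$, where $e,e'$ are orthonormal and span a plane containing $Y_a$ and $Y_x$. Define

$$\tilde v(z)=\rho_a^{-d/2}|Y_z|^{2-d}(\zeta\cdot Y_z^*)^4\ \zeta\cdot(Y_z^*-Y_x^*).$$

This is the Kelvin transform of a harmonic polynomial, so $\sigma(y):\nabla^2\tilde v=0$. It vanishes at $x$. We have $c\le|Y_a|\le C$ and

$$|Y_a^*-Y_x^*|=\frac{|Y_a-Y_x|}{|Y_a||Y_x|}\ge c\,t(a,x).$$

Hence $\rho_a^{d/2}|\tilde v(a)|\ge c\,t(a,x)$.

In $\Omega$ we have $|\nabla^n\tilde v(z)|\le C\rho_a^{2+d/2}|z-y|^{-d-2-n}$ for $n\le2$. It follows that $\|\tilde v\|\le C$. Using $|\sigma(z)-\sigma(y)|\le C|z-y|$ and $\tau\rho_a\le1$, we also get

$$|z-y|^2|L_\tau\tilde v(z)|\le C\tau\rho_a\cdot\rho_a^{d/2}|z-y|^{-d}. \tag{25}$$

Hardy's inequality on Lipschitz domains [11, Theorem 1.4.4.4] gives $\|\chi/\rho^2\|\le C\|\nabla^2\chi\|$ for $\chi\in H^2_0(\Omega)$. Since $\rho(z)\le|z-y|$, (25) and (3) imply

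$$|(L_\tau\tilde v,\chi)|\le C\tau^{3/2}\rho_a\|L_{-\tau}\chi\|.$$

By duality there is $g$ with $L_\tau g=L_\tau\tilde v$ in $\Omega$ and $\|g\|\le C\tau^{3/2}\rho_a$. On $B_z$, the distance to $y$ is at least $c\max\{r(z),\rho_a\}$. Thus (6) and (25) give $r(z)^{d/2}|g(z)|\le C\tau^{3/2}\rho_a$ for all $z\in\Omega$. Take $v=\tilde v-g$.

**Step 3: Proof of (11) and (12).** If $\rho_a\le\tau^{-2}$, use (24) with $t(a,x)=1/2$. Otherwise use $w(a)\ge c$. In both cases

$$w(a)\ge c\,\tau^{-d}r(a)^{-d/2}. \tag{26}$$

By (5), $r(x)^{|\alpha|}\|\partial^\alpha k_x\|\le C\tau^dw(x)$ for $|\alpha|\le2$. Differentiating $(v,p_x)=v(x)/\|k_x\|$ and using (5) again gives (12) with the constant $C\tau^{3d}$.

In particular, there is $K_*=C\tau^{3d}\ge1$ such that, for $t=t(a,x)<1/2$,

$$\|p_x-p_a\|\le K_*t,\qquad\|p_x-p_a-(x-a)\cdot\nabla p_a\|\le K_*t^2. \tag{27}$$

**Step 4: Proof of (13).** Put $N_0=4d+2$ and $N=N_0(d+2)+3d+1$. For each $a$ and all $x$, (22) gives

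$$\min_\pm\|p_x\pm p_a\|\ge\kappa\,t(a,x)-\epsilon, \tag{28}$$

where $\kappa\le1$ and $\epsilon$ are as follows.

- If $\rho_a\le\tau^{-N_0}$, then (24) and (26) give $\kappa=c$ and $\epsilon=C\tau^{d+3/2-N_0}$.
- Otherwise $r(a)\ge\tau^{-N_0}$ and $w(a)\le C\tau^{N_0d/2}$. Then (23) gives $\kappa=c\tau^{-N_0(1+d/2)}$ and $\epsilon=C\tau^{-N}$.

In both cases $\epsilon\le\kappa^2/(64K_*)$ for large $\tau$. Set $t_0=\kappa/(4K_*)$, so that $\epsilon\le\kappa t_0/16$.

For $t\ge t_0$, the right-hand side of (28) is at least $\kappa t/2$. Applying (27) and (28) at $x=a+t_0r(a)e$ gives $r(a)\|\partial_ep_a\|\ge\kappa/2$ for every unit vector $e$. For $t\le t_0$, (27) now yields

$$\kappa t/4\le\|p_x-p_a\|\le1/4,$$

and hence also $\|p_x+p_a\|\ge1$. This proves the lemma for all $\tau\ge\tau_1$, where $\tau_1=\tau_1(\Omega,\sigma)$.

**Step 5: The range $0\le\tau\le\tau_1$.** Let $E$ be multiplication by $e^{(\tau_1-\tau)\varphi}$. It maps the space $H$ for $\tau_1$ onto the space $H$ for $\tau$, and $E$ and $E^{-1}$ are uniformly bounded. We have $E^*k_x^\tau=e^{(\tau_1-\tau)\varphi(x)}k_x^{\tau_1}$. The map $p\mapsto E^*p/\|E^*p\|$ is odd and Lipschitz on the unit sphere. Therefore

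$$w^{\tau_1}\le Cw^\tau,\qquad\|p_x^{\tau_1}\pm p_a^{\tau_1}\|\le C\|p_x^\tau\pm p_a^\tau\|.$$

The two functions $r$ are comparable, so (11) and (13) carry over. Estimate (12) follows as in step 3. ∎

## Appendix B. Proof of Lemma 4.3

**Part (a).** Consider the symmetric convex set

$$\mathcal C(a)=\big\{v\in H:|v(z)|\le\rho(a)^{3d/2}(\rho(a)+|z-a|)^{-2d}\text{ in }\Omega\big\}.$$

It suffices to prove that for each $\eta'>0$ there is $R$ such that $\operatorname{dist}(v,R\,\mathcal C(a))<\eta'$ for all $a\in\Omega$ and all unit vectors $v\in V(a)$. Indeed, approximating an orthonormal basis with $\eta'=\eta/(4d+4)$ gives a map $T'$ within $\eta/4$ of the inclusion. Then $T_a=T'(Q_aT')^{-1}$ has the required properties, with a larger $R$.

Suppose that the claim fails. Then there are points $a_n$ and unit vectors $v_n\in V(a_n)$ at distance at least $\eta'$ from $n\,\mathcal C(a_n)$. Separation of convex sets and (15) give unit vectors $g_n\in H$ with

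$$\sup_{v\in\mathcal C(a_n)}|(g_n,v)|\le\frac1n,\qquad\|g_n\|_{L^2(B_{a_n})}\ge c\eta'. \tag{29}$$

We pass to subsequences without further mention, and assume that $a_n\to a_\infty$.

If $a_\infty\in\Omega$, each bounded element of $H$ lies in a fixed multiple of $\mathcal C(a_n)$. These elements are dense, so $g_n\to0$ weakly. By (5) the convergence is locally uniform, which contradicts (29).

Now let $a_\infty\in\partial\Omega$, so that $\rho_n=\rho(a_n)\to0$. Near $a_\infty$, the domain lies above a Lipschitz graph. The graphs bounding $(\Omega-a_n)/\rho_n$ converge locally uniformly to an entire Lipschitz graph. Let $\Omega_+$ and $\Omega_-$ be the open regions above and below it. Then $\Omega_+$ contains the open unit ball, and $\Omega_-$ is connected and contains an infinite cone.

Extend $g_n$ by zero. The functions $\rho_n^{d/2}g_n(a_n+\rho_n\,\cdot)$ converge weakly in $L^2(\mathbb R^d)$, and locally uniformly in $\Omega_+$, to a function $g$. With $L_\infty=\sigma(a_\infty):\nabla^2$, we have $L_\infty g=0$ in $\Omega_+$ and $g=0$ in $\Omega_-$. By (29), $g\ne0$.

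Let $U_n\in H_0^1(B)$ solve $LU_n=g_n$, so that $\|U_n\|_{H^2(B)}\le C$. After subtraction of suitable affine functions, $\rho_n^{d/2-2}U_n(a_n+\rho_n\,\cdot)$ converges weakly in $H^2_{\rm loc}(\mathbb R^d)$ to a function $U$ with

$$\nabla^2U\in L^2(\mathbb R^d),\qquad L_\infty U=g.$$

The first-order part of $L$ disappears in the limit because $\nabla U_n$ is bounded in $L^q(B)$ for some $q>2$.

Let $Y$ range over a compact subset of $\Omega_-$, put $y=a_n+\rho_nY$, and let $|\alpha|=d+2$. The derivative $\partial^\alpha$ of the rescaled $U_n$ at $Y$ equals

$$-\big(g_n,\ \rho_n^{3d/2}\partial_y^\alpha G(\cdot,y)\big).$$

For large $n$ and $z\in\Omega$, $|z-y|$ is at least a fixed multiple of $\rho_n+|z-a_n|$. By (19), the second factor thus lies in a fixed multiple of $\mathcal C(a_n)$. By (29), the derivative tends to zero uniformly.

So $U$ is a polynomial in $\Omega_-$. Its Hessian is square integrable, so this polynomial is affine. We subtract it and obtain $U=0$ in $\Omega_-$.

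Let $\chi_R=\chi(\cdot/R)$, where $\chi$ is a cutoff which equals one on $B(0,1)$ and is supported in $B(0,2)$. Translation upwards and mollification show that $\chi_RU\in H_0^2(\Omega_+)$. Hence

$$0=(g,L_\infty(\chi_RU))=\int\chi_Rg^2+\big(g,[L_\infty,\chi_R]U\big).$$

Since $U$ vanishes on a cone, Poincaré's inequality gives, for large $R$,

$$R^{-2}\|U\|_{L^2(B(0,2R))}+R^{-1}\|\nabla U\|_{L^2(B(0,2R))}\le C\|\nabla^2U\|.$$

The commutator term is therefore bounded in $L^2$ and supported in $|Y|\ge R$. Letting $R\to\infty$ gives $g=0$, a contradiction.

**Part (b).** We adapt the Agmon-type argument known for holomorphic Bergman kernels [6, 7]. Let

$$\psi(z)=\vartheta(1+\tau|z-a|^2)^{1/2},\qquad S=L_{-\tau},\qquad S_\pm=e^{\pm\psi}Se^{\mp\psi},$$

with $0<\vartheta\le1$. Since $|\nabla\psi|\le\vartheta\sqrt\tau$ and $|\nabla^2\psi|\le C\vartheta\tau$, we have

$$|(S_\pm-S)g|\le C\vartheta(\tau^{1/2}|\nabla g|+\tau^{3/2}|g|).$$

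By (3), we can fix $\vartheta$ so that $\|(S_\pm-S)g\|\le\frac14\|Sg\|$ for all $g\in H_0^2(\Omega)$.

For $f\in L^2(\Omega)$, write $f-Pf=S(e^{-\psi}g)$ with $g\in H_0^2(\Omega)$. Taking the inner product with $S(e^\psi g)\in H^\perp$ gives

$$\tfrac7{16}\|Sg\|^2\le(S_+g,S_-g)=(e^\psi f,S_-g)\le\tfrac54\|e^\psi f\|\,\|Sg\|.$$

As $e^\psi(f-Pf)=S_+g$, we conclude that $\|e^\psi Pf\|\le5\|e^\psi f\|$.

By (15) and the Hahn–Banach theorem, a unit vector in $V(a)$ equals $Pf$ for some $f$ supported in $B_a$ with $\|f\|\le CK^2$. Finally, $\psi\le2$ on $B_a$, while $\psi\ge\vartheta\sqrt\tau|x-a|-1$ on $B_x$. ∎
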